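# Faster Online State Estimation in Networked Discrete-Event Systems, with Lower Bounds on Memory and Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a supervisor connected to a discrete-event plant by two lossy FIFO channels, with observation delays of at most $N_o$ events and control delays of at most $N_c$ events. Let $N=N_o+N_c$. Hou, Ji, Wang, Weng and Li gave an exact online state estimator whose stated cost per observation contains the factor $|\Sigma|^{N_o}2^{N|\Sigma|}$, where $\Sigma$ is the event set. We compute the same estimates at cost $4^{N_o}6^{N_c}$, up to polynomial factors.

If commands are never lost, or are lost only at the head of their queue, the cost falls to $2^N$. In that case, overestimating the observation delay by at most $\Delta$ reduces it further to $\lambda_\Delta^N$, where $\lambda_\Delta>1$ solves $\lambda^{\Delta+1}=\lambda^\Delta+1$. These last two bounds are tight. For $\Delta<N$, every deterministic estimator of the same accuracy needs $\lambda_\Delta^N/\mathrm{poly}(N)$ bits of memory on some plant of polynomial size. For fixed $\Delta$, the base of the running time is also optimal under the Strong Exponential Time Hypothesis. As an application, we compute maximal safe supervisors online.

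**Index Terms**—Networked discrete-event systems, state estimation, delays and losses, computational complexity.

## I. Introduction

A supervisor of a discrete-event system (DES) restricts a plant by disabling events [2]. Under partial observation, its decisions rest on the set of plant states consistent with what it has seen and commanded. This state estimate must be updated at every observation, so the cost of an update matters as well as its accuracy.

Over a network, observations and commands may be late or missing. The estimates in [3]–[5] account for the network but use the open-loop plant. Liu et al. [6] use the control history under control delays, Lin et al. [7] model both channels as automata for offline synthesis, and Wang et al. [8] construct delay observers for diagnosis.

The closest work is that of Hou et al. [1]. They show that the estimate of [6] can contain unreachable states. Their main theorem gives the exact closed-loop estimate under bounded delays and bounded consecutive losses in both channels. Their algorithm enumerates the possible channel contents, at a stated cost per observation of

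$$O\big(|Q|\,|\Sigma|^{N_o}\,2^{N|\Sigma|}\,(N_o+1)^{N_o}(N_c+1)^{N}N_{l,o}N_{l,c}\big).\tag{1}$$

Here $Q$ is the plant state set and $N_{l,o},N_{l,c}$ are the loss bounds. We know of no better published bound for this problem, and of no lower bound in terms of the delays.

In this paper, we obtain the same estimates without enumerating undelivered events. Let $O^*$ suppress a polynomial of fixed degree in $|Q|$, $|\Sigma|$, and the delay and loss bounds. The results are the following.

1. In the model of [1], exact estimation takes time and memory $O^*(4^{N_o}6^{N_c})$ per observation.
2. Suppose that commands are lost only at the head of their queue, which includes the case $N_{l,c}=0$. Observation losses remain as in [1]. Then exact estimation costs $O^*(2^N)$. An estimate lying between the exact ones for delay bounds $N_o$ and $N_o+\Delta$ costs $O^*(\lambda_\Delta^N)$. This is polynomial when $\Delta$ is a fixed positive fraction of $N$.
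3. For all loss bounds and all $\Delta<N$, a deterministic estimator of that accuracy needs $\lambda_\Delta^{N+1}/(N+1)^5$ bits on some plant with eleven events and $O(N^6)$ states. For fixed $\Delta$ and unary delay bounds, the problem is NP-hard. The Strong Exponential Time Hypothesis (SETH) then also excludes any base below $\lambda_\Delta$ in the running time.

When commands can be lost from the middle of the queue, we do not determine the optimal base for exact estimation. It lies between 2 and 6.

The algorithm follows the plant up to the occurrence of the last delivered event and predicts forward from there. Such prediction is familiar in open-loop estimation [3], [4]. In closed loop, one must also retain the deadlines of commands in transit and the remaining capacity for losses. The lower bounds use the control loop as a memory that holds a hidden word in the timing of its messages.

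That timing can carry information through a queue is well known [9]. The constant $\lambda_\Delta$ and the words over $\{1,0^{\Delta+1}\}$ used below come from the zero-error timing codes of Kovačević and Popovski [10]; see also [11]. Our rounding of deadlines is the counterpart of their reduction of arbitrary words to codewords.

Section II recalls the model and Section III reduces its dynamics. Sections IV and V give the estimator and the lower bounds. Section VI compares them with earlier work, Section VII treats supervisor synthesis, and Section VIII concludes. All propositions are proved in the Appendix.

## II. Preliminaries

### A. The networked system

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with partial transition function $\delta$. Its observable events form $\Sigma_o$, its controllable events form $\Sigma_c$, and $\Sigma_{uc}=\Sigma\setminus\Sigma_c$. A *command* is a set $\pi$ with $\Sigma_{uc}\subseteq\pi\subseteq\Sigma$. A *supervisor* $S$ maps each $t\in\Sigma_o^*$ to a command. We write $t^i$ for the prefix of $t$ of length $i$, and $[a,b]$ for an interval of integers.

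We use the communication automaton $G_S$ of [1]. It records:

- the plant state $q$ and the command in use $\phi$;
- the observation queue $x$ and the control queue $y$;
- the loss counters $n,m$ and the string $t$ delivered so far.

Each queue entry has a *timer*, equal to its delay bound minus the age recorded in [1]. Initially $q=q_0$, $\phi=S(\varepsilon)$, $n=m=0$, and $x,y,t$ are empty. There are five kinds of transitions.

1. *Plant event $\sigma$.* This requires that $\delta(q,\sigma)$ be defined, that $\sigma\in\phi$, and that all timers be positive. The plant moves to $\delta(q,\sigma)$ and all timers decrease by one. If $\sigma\in\Sigma_o$, then $(\sigma,N_o)$ is appended to $x$.
2. *Delivery.* The first event $\sigma$ of $x$ is removed, $(S(t\sigma),N_c)$ is appended to $y$, $t$ becomes $t\sigma$, and $n$ becomes 0.
3. *Observation loss.* If $n<N_{l,o}$, any one entry of $x$ is removed and $n$ increases by one.
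4. *Execution.* The first command of $y$ is removed and becomes $\phi$, and $m$ becomes 0.
5. *Control loss.* If $m<N_{l,c}$, any one entry of $y$ is removed and $m$ increases by one.

The *observation* of a finite run is its final value of $t$. The state estimate $\mathcal E_S(t)$ is the set of final plant states of runs with observation $t$. For an integer $\Delta\ge0$, let $\mathcal E^\Delta_S(t)$ be the same set with $N_o$ replaced by $N_o+\Delta$. Clearly $\mathcal E_S(t)\subseteq\mathcal E_S^\Delta(t)$.

Some results assume the following condition.

**(H)** A control loss can remove only the first entry of $y$.

*Remark 1.* If $N_{l,c}=0$, then (H) holds in the model of [1]. Otherwise (H) defines a variant in which commands leave the channel in their order of issue. When (H) is assumed, all estimates refer to this variant.

### B. Online estimators

**Definition 1.** An *online estimator* is a deterministic machine that reads $S(\varepsilon)$ and then, once each, the pairs $(\sigma_i,S(t^i))$ for $t=\sigma_1\sigma_2\cdots$. After each input it outputs a set $\hat{\mathcal E}_S(t^i)\subseteq Q$. It is *$\Delta$-accurate* if

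$$\mathcal E_S(t)\subseteq\hat{\mathcal E}_S(t)\subseteq\mathcal E_S^\Delta(t)\tag{2}$$

whenever $\mathcal E_S(t)\neq\emptyset$. Its memory, in bits, is the binary logarithm of its number of internal states.

Thus 0-accurate means exact.

Put $K=\Delta+1$, and let $\lambda=\lambda_\Delta$ be the unique root greater than 1 of $\lambda^K=\lambda^{K-1}+1$. For example, $\lambda_0=2$ and $\lambda_1=(1+\sqrt5)/2$. Let $c_j$ count the words of length $j$ in $\{1,0^K\}^*$. Then

$$\lambda^{j-\Delta}\le c_j\le\lambda^j,\qquad \lambda^K\le K+1.\tag{3}$$

The bounds on $c_j$ follow by induction, since $c_j=1$ for $j<K$ and $c_j=c_{j-1}+c_{j-K}$ otherwise. The last bound follows from $\lambda^K-1\le K\lambda^{K-1}(\lambda-1)=K$.

## III. Reduced Dynamics of the Controlled System

In this section, we replace the observation queue by a smaller object. An occurrence that will be delivered is represented by the command it will trigger. Occurrences that will be lost are represented together by one counter of leaky-bucket type.

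A *reduced state* is a tuple $z=(q,u,b,r,\phi,y,m)$. The components $q,\phi,y,m$ are as before. The queue $u$ holds pairs of commands and timers, $b\ge0$ is the counter, and $r\in[0,\Delta]$ is a phase used for rounding. For an initial command $\pi$, let

$$z_0(\pi)=(q_0,\varepsilon,0,0,\pi,\varepsilon,0).$$

A *step on $\sigma$* requires that $\delta(q,\sigma)$ be defined, that $\sigma\in\phi$, and that all timers in $u$ and $y$ be positive. It replaces $q$ by $\delta(q,\sigma)$ and decreases these timers by one. The moves are as follows.

- **KEEP**$(\sigma,\pi)$, for $\sigma\in\Sigma_o$: make a step on $\sigma$ and append $(\pi,N_o+r)$ to $u$.
- **HIDE**$(\sigma)$: make a step on $\sigma$ and replace $r$ by $(r-1)\bmod K$. If $\sigma\in\Sigma_o$, the move also increases $b$ by one, and it requires beforehand that
$$b+1\le N_{l,o}(|u|+1).\tag{4}$$
- **FREE**$(\sigma)$: make a step on $\sigma$.
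- **PASS**: remove the first entry of $u$, append its command to $y$ with timer $N_c$, and replace $b$ by $\max(b-N_{l,o},0)$.
- **EXEC** and **LOSS**: perform an execution or a control loss as in Section II.

We call the first three kinds *plant moves*.

**Definition 2.** A *reduced run* for $t=\sigma_1\cdots\sigma_k$ under $S$ is a sequence of moves from $z_0(S(\varepsilon))$ that consists of a body followed by a tail.

- The *body* has no FREE move. Its KEEP moves are KEEP$(\sigma_i,S(t^i))$ for $i=1,\dots,k$, in this order.
- The *tail* has no KEEP or HIDE move, and at most $N_o+1$ FREE moves.

**Proposition 1.** If a run of $G_S$ with observation $t$ ends in plant state $q$, then so does a reduced run for $t$. If the former ends with an empty observation queue, the tail can be taken empty.

**Proposition 2.** If a reduced run for $t$ ends in plant state $q$, then $q\in\mathcal E_S^\Delta(t)$.

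We next describe the effect of the phase. Suppose that the $i$th KEEP is the $a_i$th plant move. It is preceded by $a_i-i$ HIDE moves, so its phase is $(i-a_i)\bmod K$. Adding this phase to $a_i$ gives

$$\hat a_i=i+K\lceil(a_i-i)/K\rceil.$$

Since $a_i-i$ is nondecreasing,

$$a_i\le\hat a_i\le a_i+\Delta,\qquad \hat a_{i+1}-\hat a_i\in\{1,1+K,1+2K,\dots\}.\tag{5}$$

After $\tau$ plant moves, entry $i$ has timer $\hat a_i+N_o-\tau$ if it is still in $u$. In particular, the timers strictly increase along $u$.

Call a PASS *due* if the first timer of $u$ is zero or $y$ is empty. Under (H), no other PASS is needed.

**Proposition 3.** Assume (H). For every reduced run there is one with the same sequence of plant moves in which every PASS is due.

## IV. Online Networked State Estimation

We now turn the reduced dynamics into an estimator. From here on, only due PASS moves are used when (H) is assumed.

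For a set $Z$ of reduced states, let $\mathrm{CL}(Z)$ be its closure under HIDE, PASS, EXEC and LOSS. Each observation is processed in two steps.

*Step 1 (update).* Apply KEEP$(\sigma,\pi)$ to every state of $Z$ that permits it. Let $\mathrm{UPD}(Z,\sigma,\pi)$ be the closure of the resulting states.

*Step 2 (prediction).* Let $\mathrm{OUT}(Z)$ be the set of plant states reachable from $Z$ by a tail, possibly empty. The reduced states visited in this step are then discarded.

**Definition 3.** The estimator stores $Z_S(t)$ and outputs $\hat{\mathcal E}_S(t)=\mathrm{OUT}(Z_S(t))$, where

$$Z_S(\varepsilon)=\mathrm{CL}(\{z_0(S(\varepsilon))\}),\qquad Z_S(t\sigma)=\mathrm{UPD}(Z_S(t),\sigma,S(t\sigma)).$$

The recursion uses only commands already issued. To bound its cost, put $M=N+\Delta+N_{l,o}+N_{l,c}+2$.

**Proposition 4.** Fix commands $\pi_0,\dots,\pi_k$. Consider all move sequences from $z_0(\pi_0)$ whose KEEP moves carry $\pi_1,\dots,\pi_k$, with arbitrary events, and precede all FREE moves. In each case below, their final states lie in a set that depends only on the last $2M$ commands and has size

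1. $O(|Q|M^4\,4^{N_o}6^{N_c})$ if $\Delta=0$;
2. $O(|Q|M^{10}\lambda_\Delta^N)$ if (H) holds.

We have not optimized the powers of $M$. Our main result follows.

**Theorem 1.** The estimator of Definition 3 satisfies (2) for every supervisor $S$ and every $t\in\Sigma_o^*$. Moreover, independently of $|t|$:

1. For $\Delta=0$, it is exact and uses time and memory $O^*(4^{N_o}6^{N_c})$ per observation.
2. Under (H), for every $\Delta\ge0$, it uses time and memory $O^*(\lambda_\Delta^N)$ per observation. In particular, exact estimation then costs $O^*(2^N)$.

The suppressed factor is polynomial in $|Q|$, $|\Sigma|$ and $M$.

*Proof.* By induction on $|t|$, the set $Z_S(t)$ consists of the final states of the bodies for $t$. Hence $\hat{\mathcal E}_S(t)$ consists of the final plant states of the reduced runs for $t$. Under (H), the restriction to due PASS moves does not change these plant states, by Proposition 3. Propositions 1 and 2 now give (2).

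Both steps are graph searches among the states counted in Proposition 4. The second also carries a counter in $[0,N_o+1]$ for the FREE moves. Each state has a description of polynomial length and polynomially many successors. Storing visited states in a balanced search tree gives the stated costs. ∎

**Corollary 1.** Assume (H), fix $\eta\in(0,1)$, and let $\Delta=\lfloor\eta N\rfloor$. Then $\Delta$-accurate estimation takes polynomial time and memory per observation.

*Proof.* Since $K>\eta N$, (3) gives $\lambda^N\le(K+1)^{N/K}\le(N+2)^{1/\eta}$. ∎

*Example 1.* Let $G$ be the chain with states $0,\dots,4$ that generates the prefixes of $\alpha\beta\alpha\beta$. Both events are controllable, and only $\alpha$ is observable. Take $N_o=N_c=1$, $\Delta=0$, no losses, $S(\varepsilon)=\{\alpha,\beta\}$ and $S(\alpha)=\emptyset$.

The set $Z_S(\varepsilon)$ is a singleton, and up to two FREE moves give the estimate $\{0,1,2\}$. When $\alpha$ arrives, KEEP leads to state 1 with $u=(\emptyset,1)$. The moves HIDE$(\beta)$, PASS, FREE$(\alpha)$ reach state 3. By then the command $\emptyset$ has used its whole delay and must be executed. The new estimate is $\{1,2,3\}$.

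## V. Limits of Online State Estimation

We now show that $\lambda_\Delta$ cannot be replaced by a smaller base. Everything in this section holds for all loss bounds, with or without (H).

### A. Storing a word in the control loop

For a binary word $w$, let $p_i(w)$ be the position of its $i$th one.

**Definition 4.** A *code* of length $P$ is a nonempty set of words of length $P$ in $0^K1\{1,0^K\}^*$ that all have the same number $\kappa$ of ones and the same sum $\sum_i p_i(w)$.

**Proposition 5.**

1. If $w,w'$ belong to a code and $p_i(w')\le p_i(w)+\Delta$ for all $i$, then $w=w'$.
2. For every $P\ge K+1$, there is a code of length $P$ with at least $\lambda^P/P^5$ words that is recognized by a deterministic automaton with $O(P^4)$ states.

Let $W$ be a code of length $P=N+1$. Let $B$ be a complete deterministic automaton over $\{\beta,\alpha_0,\alpha_1\}$. For a binary word $w$ and a word $d$ with one bit for each one of $w$, define $w[d]$ by replacing each zero by $\beta$ and the $i$th one by $\alpha_{d_i}$.

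We construct a plant $G(W,B)$ with eleven events, all controllable. Eight are observable. They are written $\alpha(c,e,f)$, where the three bits are called the *color*, the *datum* and the *mark*. The unobservable events are $\beta(0)$ and $\beta(1)$, of colors 0 and 1, and a final event $\omega$.

The *pattern* of a string of $\alpha$- and $\beta$-events has 1 for each $\alpha$-event and 0 for each $\beta$-event. The plant generates the prefixes of the strings $s\omega$ such that:

- the pattern of $s$ belongs to $W^+$;
- each event of $s$ has color $\max(i-\kappa,0)\bmod2$, where $i$ counts the $\alpha$-events up to and including it.

Data and marks are unrestricted. The event $\omega$ leads to a state $q_{\rm yes}$ if $B$ accepts $s$ with colors and marks erased, and to $q_{\rm no}$ otherwise. Neither state has outgoing transitions.

We call each block of $P$ events a *round*. The plant only needs to store the state of an automaton for $W$, the state of $B$, the color, and whether the first round is over. Its size is therefore at most a constant times the product of the sizes of the two automata.

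The supervisor $S(t)$ enables exactly the events of color $|t|\bmod2$, together with $\omega$ if the last event of $t$ has mark 1. It has four states.

For $R\ge1$ and $d\in\{0,1\}^{(R+1)\kappa}$, let $t_d$ be the string of $(R+1)\kappa$ observable events whose $i$th event has color $\max(i-\kappa,0)\bmod2$ and datum $d_i$. Only event number $R\kappa$ has mark 1.

**Proposition 6.** The set $\mathcal E_S(t_d)$ is nonempty, and the following are equivalent:

1. $q_{\rm yes}\in\mathcal E_S(t_d)$;
2. $q_{\rm yes}\in\mathcal E_S^\Delta(t_d)$;
3. $B$ accepts $(w^{R+1})[d]$ for some $w\in W$.

Thus the delay bounds force every round to repeat the same word, although the plant does not store this word and the observation does not reveal it.

### B. Memory and time

**Theorem 2.** Let $0\le\Delta<N=N_o+N_c$. There are a plant with eleven events and $O(N^6)$ states, and a four-state supervisor, for which every $\Delta$-accurate online estimator needs at least

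$$\lambda_\Delta^{N+1}/(N+1)^5$$

bits of memory.

*Proof.* Take $W$ from Proposition 5, with $P=N+1$. Let $B$ divide its input into groups of $P$ rounds. A group *matches* if, for every $p\in[1,P]$, the first datum in its $p$th round equals the $p$th pattern bit of that round. Let $B$ accept when no group matches. Two counters and a constant number of bits suffice, so $B$ has $O(P^2)$ states and $G(W,B)$ has $O(P^6)$ states.

Encode $v=v_1\cdots v_P\in\{0,1\}^P$ by the data $v_1^\kappa\cdots v_P^\kappa$. A group with these data and pattern $w^P$ matches exactly when $w=v$. Suppose that $d$ encodes a list of $2|W|$ words. By Proposition 6, the output after $t_d$ contains $q_{\rm yes}$ exactly when some word of $W$ is missing from the list.

Given $Y\subseteq W$ and $v\in W$, let the first half of the list enumerate $Y$ and the second half enumerate $W\setminus\{v\}$. Pad each half to length $|W|$ with the word $1^P\notin W$. The first half of the estimator's input depends only on $Y$, and the second half only on $v$. The final output contains $q_{\rm yes}$ exactly when $v\notin Y$.

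Different sets $Y$ must therefore lead to different internal states after the first half. Hence there are at least $2^{|W|}$ internal states. ∎

We use the following consequence of SETH [12]: for no constant $c<2$ can satisfiability of CNF formulas with $\nu$ variables be decided in time $c^\nu$ times a polynomial in the formula length.

**Theorem 3.** Fix $\Delta$ and the loss bounds. Consider the problem of computing a set that satisfies (2), given $G$, a four-state supervisor, the delay bounds in unary, and $t$ with $\mathcal E_S(t)\ne\emptyset$. This problem is NP-hard. Under SETH, it cannot be solved in time $\rho^N$ times a polynomial in the input length, for any $1\le\rho<\lambda_\Delta$. Both statements hold even when $N_o=0$, and even when $N_c=0$.

*Proof.* Every nonempty subset of a code is a code. By Proposition 5, for each large $P_0$ there is a code $V$ of length $P_0$ with exactly $2^g$ words, where

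$$g=\lfloor\log_2(\lambda^{P_0}/P_0^5)\rfloor\ge1.$$

Since $g/P_0\to\log_2\lambda$, we can fix $P_0$ with $\rho^{P_0/g}<2$. Identify $V$ with the assignments to $g$ variables.

Take a CNF formula with $\nu$ variables and $R+1\ge2$ clauses. After adding fewer than $g$ variables, we may assume that $g$ divides $\nu$. The concatenation $W=V^{\nu/g}$ is a code of length $P=P_0\nu/g$, and its words encode all assignments.

Let $B$ check, for each $j$, that the pattern of round $j$ satisfies clause $j$. Each block of length $P_0$ is decoded with constant memory. Thus $B$, an automaton for $W$, and the plant are constructible in polynomial time.

Choose any split $N_o+N_c=P-1$, and let $d$ consist of zeros. By Proposition 6, the output for $t_d$ contains $q_{\rm yes}$ exactly when the formula is satisfiable. This proves NP-hardness. Since $\rho^N\le(\rho^{P_0/g})^\nu$, it also proves the SETH statement. ∎

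## VI. Comparison with the Existing Work

Theorem 1 with $\Delta=0$ returns the same sets as Theorem 1 of [1]. Part of the improvement over (1) comes from sharper counting. The queued commands are among the last few issued, and this observation also applies to the algorithm of [1]. Its enumeration of undelivered events, however, is a cost that no sharper analysis can remove.

*Example 2.* Let $G$ have one state, with a self-loop for each event. Let all events be observable and uncontrollable, and let there be no losses. Before the first delivery, any string of length $N_o+1$ may be in the observation queue. The algorithm of [1] therefore stores at least $|\Sigma|^{N_o+1}$ augmented states.

For $\Delta=0$, our set $Z_S(\varepsilon)$ has one element. No HIDE move is possible, so an element of any $Z_S(t)$ is determined by $|u|$, $|y|$ and the first timer of $y$. Hence $|Z_S(t)|\le(N+2)^3$.

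A similar enumeration occurs in the related model of [7], whose observation channel automaton has $(1+|\Sigma_o|)^{N_o+1}$ states. In Theorem 1, the base of the exponential does not depend on the alphabet. Theorems 2 and 3 show that the remaining exponential dependence on $N$ belongs to the problem itself. It is present even with lossless channels, only one of which has a delay.

## VII. Application

Let $Q_H\subseteq Q$ be the set of safe states. A supervisor is *$\Delta$-safe* if $\mathcal E^\Delta_S(t)\subseteq Q_H$ for all $t$, and *safe* if it is 0-safe. As in [1], $S\subset S'$ means that $S(t)\subseteq S'(t)$ for all $t$ and $S\neq S'$.

The synthesis method of [1] first builds a game graph whose nodes contain sets of augmented states. We instead compute each command when it is needed. We use the greedy scan of events from [13], with a prediction of delayed effects in the spirit of [6].

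Call a set of reduced states *secure* if no plant state outside $Q_H$ is reachable from it by the moves of $\mathrm{CL}$ and the moves KEEP$(\sigma,\Sigma_{uc})$, $\sigma\in\Sigma_o$. Put

$$Z(\varepsilon;\pi)=\mathrm{CL}(\{z_0(\pi)\}),\qquad Z(t\sigma;\pi)=\mathrm{UPD}(Z_S(t),\sigma,\pi).$$

Define $S(t)$ recursively as follows. Start with $\pi=\Sigma_{uc}$ and scan $\Sigma_c$ in a fixed order. Add the current event $e$ to $\pi$ whenever $Z(t;\pi\cup\{e\})$ is secure. The final set is $S(t)$.

**Theorem 4.** Suppose that a safe supervisor exists, and that $\Delta=0$ or (H) holds. Then $S$ is a safe finite-state supervisor, and no $S'\supset S$ is $\Delta$-safe. Each command is computed within the corresponding bound of Theorem 1. In particular, for $\Delta=0$, $S$ is a maximal safe supervisor.

*Proof.* Every uncontrollable plant string can occur under every supervisor, with immediate deliveries and executions. Since a safe supervisor exists, no such string leaves $Q_H$. Hence $Z(\varepsilon;\Sigma_{uc})$ is secure. If $Z_S(t)$ is secure, then so is $Z(t\sigma;\Sigma_{uc})$. By induction, all sets $Z_S(t)$ are secure.

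Any run of $G_S$ can be extended by deliveries until its observation queue is empty, without changing its plant state. By Proposition 1, and by Proposition 3 under (H), that state occurs in some $Z_S(t)$. So $S$ is safe.

Now let $S'\supset S$ and $e\in S'(t)\setminus S(t)$. The scan rejected $e$, so $Z(t;\pi\cup\{e\})$ is not secure for some $\pi\subseteq S(t)$. This gives a move sequence from an initial reduced state to an unsafe state. Its commands are those of $S$ before $t$, then $\pi\cup\{e\}$, and then $\Sigma_{uc}$. Each is contained in the corresponding command of $S'$. Enlarging commands disables no move, so we obtain a reduced run under $S'$. By Proposition 2, $S'$ is not $\Delta$-safe.

Each security test explores command sequences of the form $\pi_0,\dots,\pi_k,\Sigma_{uc},\dots,\Sigma_{uc}$. The list of their last $2M$ commands takes at most $2M+1$ values. The search is thus confined to at most $2M+1$ of the sets in Proposition 4, and there are $|\Sigma_c|$ tests.

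Finally, the pair $(Z_S(t\sigma),S(t\sigma))$ ranges over a finite set and is a function of $Z_S(t)$ and $\sigma$. So $S$ is finite-state. ∎

## VIII. Conclusion

Exact closed-loop state estimates in the model of [1] can be maintained at cost $O^*(4^{N_o}6^{N_c})$ per observation, and exponential dependence on $N$ is unavoidable. Under (H), the worst-case memory needed for accuracy $\Delta<N$ is $\lambda_\Delta^N$ up to polynomial factors. For fixed $\Delta$, the same base is optimal for time under SETH.

Two questions remain open when commands can be lost from the middle of the queue. The first is the optimal base for exact estimation. The second is whether Corollary 1 extends to that case.

## Appendix

Throughout the Appendix, $L=N_{l,o}$.

### A. Proof of Proposition 1

Cut the given run just before the oldest occurrence that is still in the observation queue at the end. If there is none, let the second part be empty. The second part contains at most $N_o+1$ plant events. By FIFO, none of these events is delivered.

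Each observable occurrence of the first part is delivered or lost at some point of the whole run. Call it *kept* or *doomed* accordingly. Translate the run as follows.

- The $i$th kept occurrence becomes KEEP$(\sigma_i,S(t^i))$.
- The other plant events become HIDE moves in the first part and FREE moves in the second.
- Deliveries, executions and control losses become PASS, EXEC and LOSS.
- Observation losses are deleted.

Let $\ell$ be the number of doomed occurrences currently queued. We maintain three properties:

1. both runs have the same $(q,\phi,y,m)$;
2. the entries of $u$ correspond in order to the queued kept occurrences, with timers at least as large;
3. $b\le n+\ell$.

The first two follow directly from the definitions of the moves. For the third, a doomed occurrence increases both sides by one, and a loss does not decrease $n+\ell$. A delivery resets $n$, and it gives

$$\max(b-L,0)\le\max(n+\ell-L,0)\le\ell,$$

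because $n\le L$ before the delivery.

The first two properties imply every requirement of the moves except (4). To check (4), consider the moment just after a doomed occurrence. The queue holds $|u|$ kept and $\ell$ doomed occurrences. All these doomed occurrences are eventually lost. They are lost before the $(|u|+1)$th subsequent delivery, if there is one, because that delivery concerns an entry behind them.

Hence at most $|u|$ resets of $n$ precede the last of these losses, and $\ell\le(L-n)+L|u|$. The new value of $b$ is therefore at most $n+\ell\le L(|u|+1)$, which is (4). The two translated parts form the body and the tail. ∎

### B. Proof of Proposition 2

Append PASS moves to the reduced run until $u$ is empty. We simulate the result in the communication automaton with observation delay bound $N_o+\Delta$. Call an observable occurrence *kept*, *doomed* or *free* according as it comes from KEEP, HIDE or FREE. We maintain the following properties.

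1. Both runs have the same $(q,\phi,y,m)$.
2. The queued kept occurrences correspond in order to the entries of $u$, and their timers are at least those in $u$.
3. We have $n=\min(b,L)$, and exactly $\max(b-L,0)$ doomed occurrences are queued.
4. If the $j$th queued doomed occurrence has $g$ kept occurrences ahead of it, then $j\le Lg$.

Free occurrences stay in the queue, behind all the others. By property 4, each queued doomed occurrence is behind a kept one.

A plant move is simulated by its event. This is allowed because all observation timers are positive. For kept occurrences this follows from property 2. A doomed occurrence is younger than some queued kept one. A free occurrence is followed by at most $N_o$ plant events in total. Property 2 survives a KEEP because $r\le\Delta$.

Consider an observable HIDE made with counter value $b$. If $b<L$, lose the new occurrence immediately, which is allowed since $n=b$. Otherwise leave it in the queue. It is then doomed occurrence number $b+1-L$, and it has $|u|$ kept occurrences ahead of it. By (4), $b+1-L\le L|u|$. Properties 3 and 4 hold in both cases.

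At a PASS, the first entry of the queue is kept. Deliver it. The supervisor issues the command stored in the first entry of $u$. Now $n=0$, and $b'=\max(b-L,0)$ doomed occurrences are queued. Lose the first $\min(b',L)$ of them, which restores property 3. For each remaining one, $j$ has decreased by $L$ and $g$ by one, so property 4 holds.

EXEC and LOSS are copied. At the end, exactly the kept occurrences have been delivered. The observation is $t$ and the plant state is $q$. ∎

### C. Proof of Proposition 3

Increasing timers in $y$ or decreasing $b$ never disables a sequence of moves. Indeed, the requirements and updates of all moves are monotone in these quantities.

Suppose that a PASS is immediately followed by a move of another kind. We claim that the two can be exchanged unless

- (a) the second move is a plant move and the passed entry had timer zero in $u$; or
- (b) the second move is EXEC or LOSS and $y$ was empty before the PASS.

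If the second move is EXEC or LOSS and $y$ was nonempty, then by (H) it removes an entry that was already in $y$. The two moves commute.

If the second move is a plant move and the passed timer was positive, its step is possible before the PASS. After the exchange, the passed entry has timer $N_c$ instead of $N_c-1$. Only an observable HIDE needs a further check. Let $b,u$ be the values before the pair. The original order gives

$$\max(b-L,0)+1\le L|u|,$$

which implies (4). After the exchange, the counter is $\max(b+1-L,0)\le\max(b-L,0)+1$. By monotonicity, the rest of the run remains possible. This proves the claim.

Make such exchanges until none is possible. The process ends, since each exchange moves a PASS to the right of a move of another kind. Then delete any PASS moves at the end of the run.

The last PASS of each maximal block of consecutive PASS moves now satisfies (a) or (b), so it is due. Suppose that the block has at least two moves. Then $y$ is nonempty before its last move. The last passed timer is also positive, since timers strictly increase along $u$. This excludes both (a) and (b). Hence every block is a single due PASS.

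The plant moves are unchanged. Cutting before the first FREE, if there is one, gives a body and a tail. ∎

### D. Proof of Proposition 4

Identify each command with its index. If command $i$ is in $u$ or $y$ after $\tau$ plant moves, then

$$a_i\le\tau\le\hat a_i+N\le a_i+N+\Delta.$$

So all queued commands are among the last $N+\Delta+1$. Every move preserves $b\le L(|u|+1)$, so $b$ takes at most $M^2$ values. Each of $m,r,|u|,|y|$ takes at most $M$ values.

*Case 1: $\Delta=0$.* Here $r=0$. If $|u|=g$, then $u$ holds the last $g$ commands, with strictly increasing timers in $[0,N_o]$. If $|y|=h$, then $y$ holds $h$ of the preceding $N+1-g$ commands, with nondecreasing timers in $[0,N_c]$. Using $\binom{h+N_c}{h}\le2^{h+N_c}$, the number of pairs $(u,y)$ is at most

$$\sum_{g,h}\binom{N_o+1}{g}\binom{N+1-g}{h}2^{h+N_c}
=2^{N_c}\sum_g\binom{N_o+1}{g}3^{N+1-g}
=4^{N_o+1}6^{N_c}.$$

Let $j$ be the index of the command in use. When it took effect, at most $N$ later commands had been created by KEEP. Each command created since then is either queued or lost. At most $N+1$ are queued, and at most $N_{l,c}$ have been lost since then. Hence $k-j\le2N+1+N_{l,c}$, and $\phi$ is among the last $2M$ commands. Multiplying the numbers of choices gives the first bound.

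*Case 2: (H) holds.* Commands leave in order. Therefore the concatenation $yu$ holds the last $|y|+|u|$ commands, and $\phi$ has index $k-|y|-|u|-m$. All these commands are among the last $M$. It remains to count the timers.

Put $v_i=\hat a_i+N-\tau$. An entry $i$ of $u$ has timer $v_i-N_c$. An entry $i$ of $y$ other than the first was passed while $y$ was nonempty. That PASS was due, so it happened after exactly $\hat a_i+N_o$ plant moves. The entry's timer is therefore $v_i$.

Thus all timers except the first timer of $y$ are determined by a sequence of values $v_i$ in $[0,N+\Delta]$. By (5), its gaps have the form $1+Kj$ with $j\ge0$. Encode such a gap as $0^{Kj}1$. A nonempty sequence is then determined by its first term and a word in $\{1,0^K\}^*$ of length at most $N+\Delta$. By (3), the number of sequences is at most

$$1+(N+K)^2\lambda^{N+\Delta}\le M^3\lambda^N.$$

The values of $q,b,m,r,|u|,|y|$ and the first timer of $y$ contribute a factor of at most $|Q|M^7$. This gives the second bound. ∎

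### E. Proof of Proposition 5

In a codeword, the number of zeros before each one is a multiple of $K$. Thus $p_i(w)\equiv p_i(w')\equiv i\pmod K$. Since $\Delta<K$, the hypothesis gives $p_i(w')\le p_i(w)$ for all $i$. The sums of positions agree, so equality holds throughout and $w=w'$.

By (3), the number of words of length $P$ in $0^K1\{1,0^K\}^*$ is

$$c_{P-K-1}\ge\lambda^{P-2K}\ge\lambda^P/(K+1)^2\ge\lambda^P/P^2.$$

The number of ones takes at most $P$ values, and the sum of positions takes at most $P^2$ values. Some choice of the two is therefore shared by at least $\lambda^P/P^5$ words.

An automaton for this class stores the position, the number of ones read, and the sum of their positions. These also determine the number of zeros read. It checks the prefix $0^K1$, checks divisibility of the number of zeros by $K$ at each one and at the end, and checks the two final totals. It has $O(P^4)$ states. ∎

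### F. Proof of Proposition 6

Call $S(t_d^i)$ command $i$. It enables the events of color $i\bmod2$, and it enables $\omega$ exactly when $i=R\kappa$. In a plant string, let $a_i$ be the position of the $i$th $\alpha$-event.

*Nonemptiness, and 3 implies 1.* Fix $w\in W$. Let $s$ have pattern $w^{R+1}$, the prescribed colors, and observable events $t_d$. The length of $s\omega$ is $T=(R+1)P+1$, and $a_{i+\kappa}=a_i+P$ for $i\le R\kappa$.

Use no losses. Deliver observation $i$ just after plant event $\min(a_i+N_o,T)$. For $i\le R\kappa$, execute command $i$ just after plant event $a_i+N=a_{i+\kappa}-1$, following any delivery at that point. Leave the later commands queued. This is allowed because $w$ starts with zero, so that $i>R\kappa$ implies $a_i\ge RP+2$ and $a_i+N\ge T$.

All delay bounds are met. Consider an event of $s$ with $i$ $\alpha$-events up to and including it. The command in use has index $\max(i-\kappa,0)$, so the event is enabled. At $\omega$, command $R\kappa$ is in use. We have obtained a run with observation $t_d$. It ends in $q_{\rm yes}$ if $B$ accepts $(w^{R+1})[d]$.

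*1 implies 2.* This follows from $\mathcal E_S(t_d)\subseteq\mathcal E^\Delta_S(t_d)$.

*2 implies 3.* Take a run, with observation delay bound $N_o+\Delta$, that has observation $t_d$ and ends in $q_{\rm yes}$. Its plant string is $s\omega$, where $s$ has pattern $w_0\cdots w_{R'}$ with all $w_h\in W$. Since $(R+1)\kappa$ events were delivered, $R'\ge R$.

Let $J(\tau)$ be the index of the command in use at plant event $\tau$. By FIFO, $J$ is nondecreasing. It equals 0 at the first event and $R\kappa$ at $\omega$. For each $i\in[1,R'\kappa]$, the events at positions $a_{i+\kappa}-1$ and $a_{i+\kappa}$ have different colors, so $J$ increases between them. Hence $R'\kappa\le R\kappa$.

It follows that $R'=R$. Every observable occurrence was therefore delivered, and the data of $s$ are $d$. Moreover, each of the increases above equals one, and $J$ increases nowhere else.

Thus command $i$, for $i\le R\kappa$, is triggered by the occurrence at $a_i$ and is executed between events $a_{i+\kappa}-1$ and $a_{i+\kappa}$. The two delay bounds give

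$$a_{i+\kappa}-1-a_i\le N+\Delta,\qquad\text{that is,}\qquad a_{i+\kappa}-P\le a_i+\Delta.$$

So $p_j(w_{h+1})\le p_j(w_h)+\Delta$ for all $j$ and all $h<R$. By Proposition 5, all the words $w_h$ equal one word $w$. Since the run ends in $q_{\rm yes}$, the automaton $B$ accepts $(w^{R+1})[d]$. ∎
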